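# Compressive Interference Cancellation From a Single Identity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Interference that lies in a known subspace can be removed from compressive measurements by an orthogonal projection. Davenport, Boufounos, Wakin, and Baraniuk proved that this filter nearly preserves the energy of the remaining signal, and that little of that signal leaks into the rejected subspace. In this paper, we derive their theorem from one vector identity and one application of the embedding hypothesis. The argument produces a single inequality that contains all three of their bounds, with better constants. We also show that this inequality describes exactly which pairs of retained and leaked energies can occur.**

***Index Terms*—Compressive sensing (CS), filtering, interference cancellation, Kantorovich inequality, restricted isometry property, stable embeddings.**

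## I. Introduction

### A. From Several Estimates to One

Compressive sensing (CS) acquires a structured signal through a small number of linear measurements. In [1], Davenport, Boufounos, Wakin, and Baraniuk showed that detection, classification, estimation, and filtering can all be carried out on these measurements directly.

Their development culminates in a filtering theorem [1, Theorem 5], which we take to be the main theorem of that paper. Their detection and classification results combine the embedding hypothesis with standard Gaussian error calculations, and their estimation result is an ingredient of the filtering proof.

The filter splits the measurements of a unit-energy signal, orthogonal to the interference, into a *retained* part of energy $\rho$ and a *leaked* part of energy $\lambda$. When the measurements have distortion $\delta$, the theorem asserts that

$$1-\frac{\delta}{1-\delta}\le\rho\le 1+\delta,\qquad \lambda\le\delta^2\frac{1+\delta}{(1-\delta)^2}.\tag{1}$$

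The usual proofs pull the leaked part back to the signal space and then chain together several norm and inner product estimates. We instead apply the adjoint of the measurement map to the retained part. This returns an exact multiple of the signal, and one further line gives

$$(\rho-1)^2+\rho\lambda\le\delta^2.$$

### B. Relevance

In what sense is this simpler? The shortest proof of (1) that we can assemble from earlier work uses an auxiliary preimage and four estimates, one of which is a near-orthogonality lemma. The proof below uses one estimate, and needs neither the preimage nor the lemma. Its only tools are the Pythagorean theorem and the singular value decomposition (SVD). No result of [1] is used. We write out the competing argument in Section III-C so that the two can be compared.

### C. Related Work

The proof in [1] rests on the approximate preservation of inner products, which goes back to the polarization argument of Candès and Tao [2]. For sparse signals, Dai and Milenkovic [3] obtained a similar projection bound independently. Reading the restricted isometry property as a statement about singular values is standard; see [2] and [4, Section 3].

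The lower bound on $\rho$ has been revisited several times. Chang and Wu raised it to $1-\delta-\delta^2/(1+\delta)$ in [5] and to $(1-\delta)(1-\delta^2)$ in [6] by studying angles between compressed vectors. The optimal value $1-\delta$ is also known. It follows from eigenvalue bounds for Schur complements [7], [8, Lemma A.2], and it is routinely used in the analysis of greedy algorithms [9], [10, Lemma 2]. Our starting point is familiar from the same literature: a least-squares residual is orthogonal to the fitted columns.

The closest work outside CS concerns the Kantorovich inequality. After a change of variables, our joint inequality is the classical refinement of it associated with Rennie [11] and Mond [12]. The optimal bound on $\lambda$ corresponds to an inequality of Shisha and Mond [13]. Thus, we do not claim these as new matrix inequalities. Our contribution is the direct proof of the filtering theorem, which we have not seen elsewhere.

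### D. Organization

Section II recalls stable embeddings. Section III proves the filtering theorem, shows that the resulting inequality is exact, and compares the proof with earlier ones. Section IV concludes.

## II. Compressive Measurements and Stable Embeddings

### A. Stable Embeddings of Sets

Throughout, $\Phi$ is a real $M\times N$ matrix, $\delta\in(0,1)$, and $\|\cdot\|$ is the Euclidean norm. Following [1], we call $\Phi$ a *$\delta$-stable embedding* of a pair $(\mathcal U,\mathcal V)$ of subsets of $\mathbb R^N$ if

$$(1-\delta)\|w\|^2\le\|\Phi w\|^2\le(1+\delta)\|w\|^2\tag{2}$$

for every $w$ in the difference set $\mathcal U-\mathcal V$. If (2) holds for $w$, then it holds for every multiple of $w$.

### B. Stable Embeddings of Subspaces

Suppose that (2) holds on a subspace $\mathcal X$. Then $\Phi$ restricts to a bijection $A:\mathcal X\to\Phi\mathcal X$, whose adjoint we denote by $A^T:\Phi\mathcal X\to\mathcal X$. The SVD gives orthonormal bases $\{e_i\}$ of $\mathcal X$ and $\{f_i\}$ of $\Phi\mathcal X$ with $Ae_i=\sigma_if_i$. Hence $AA^Tf_i=\sigma_i^2f_i$, where $|\sigma_i^2-1|\le\delta$ by (2), and so

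$$\|AA^Ty-y\|\le\delta\|y\|\qquad\text{for all }y\in\Phi\mathcal X.\tag{3}$$

This is just the hypothesis (2) restated in the measurement space.

## III. Filtering With Compressive Measurements

### A. Problem Setup and Applications

We observe $\Phi x$, where $x=x_S+x_I$. The signal $x_S$ belongs to an arbitrary set $\mathcal S_S\subset\mathbb R^N$. The interference $x_I$ belongs to a known subspace $\mathcal S_I$, which might represent an occupied frequency band or the coefficients already found by a greedy algorithm.

Let $P_\Omega$ be the orthogonal projection onto $\Phi\mathcal S_I$, and let $P_{\Omega^\perp}=I-P_\Omega$. These are the operators of [1], where $\Omega=\Phi\Psi_I$ for an orthonormal basis $\Psi_I$ of $\mathcal S_I$. The component of $x_S$ inside $\mathcal S_I$ cannot be distinguished from interference. The guarantees therefore concern $\widetilde{\mathcal S}_S$, the orthogonal projection of $\mathcal S_S$ onto $\mathcal S_I^\perp$.

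### B. Theory

The following theorem has the same hypothesis as [1, Theorem 5] and implies all of its conclusions.

**Theorem 1:** *Let $\Phi$ be a $\delta$-stable embedding of $(\widetilde{\mathcal S}_S\cup\{0\},\mathcal S_I)$. Each $x\in\mathcal S_S+\mathcal S_I$ splits uniquely as $x=\widetilde x_S+\widetilde x_I$ with $\widetilde x_S\in\widetilde{\mathcal S}_S$ and $\widetilde x_I\in\mathcal S_I$, and*

$$P_{\Omega^\perp}\Phi x=P_{\Omega^\perp}\Phi\widetilde x_S,\qquad P_\Omega\Phi x=\Phi\widetilde x_I+P_\Omega\Phi\widetilde x_S.\tag{4}$$

*When $\widetilde x_S\ne0$, the ratios*

$$\rho=\frac{\|P_{\Omega^\perp}\Phi\widetilde x_S\|^2}{\|\widetilde x_S\|^2},\qquad\lambda=\frac{\|P_\Omega\Phi\widetilde x_S\|^2}{\|\widetilde x_S\|^2}$$

*satisfy*

$$(\rho-1)^2+\rho\lambda\le\delta^2.\tag{5}$$

*In particular,*

$$1-\delta\le\rho\le1+\delta,\qquad\lambda\le\frac{\delta^2}{1-\delta}.\tag{6}$$

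*Proof:* The splitting is the orthogonal decomposition of $x$ along $\mathcal S_I^\perp$ and $\mathcal S_I$. The identities (4) hold because $P_\Omega$ fixes $\Phi\widetilde x_I$.

Put $s=\widetilde x_S/\|\widetilde x_S\|$ and $\mathcal X=\operatorname{span}(s)\oplus\mathcal S_I$. Every vector of $\mathcal X$ is a multiple of an element of $(\widetilde{\mathcal S}_S\cup\{0\})-\mathcal S_I$, so (2) holds on $\mathcal X$. Let $A:\mathcal X\to\Phi\mathcal X$ be the restriction of $\Phi$, and write

$$As=u+v,\qquad u=P_{\Omega^\perp}\Phi s,\quad v=P_\Omega\Phi s.$$

The vectors $u,v\in\Phi\mathcal X$ are orthogonal, with $\|u\|^2=\rho$ and $\|v\|^2=\lambda$. Also $\rho>0$, since $A$ is injective and $s\notin\mathcal S_I$.

Because $u\perp A\mathcal S_I$, the vector $A^Tu\in\mathcal X$ is orthogonal to $\mathcal S_I$. It is therefore a multiple of $s$, with coefficient $\langle u,As\rangle=\rho$. Thus $A^Tu=\rho s$, and

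$$\boxed{AA^Tu-u=(\rho-1)u+\rho v.}\tag{7}$$

Taking squared norms and using (3), we obtain

$$(\rho-1)^2\rho+\rho^2\lambda\le\delta^2\rho.$$

Dividing by $\rho$ gives (5). Each term on the left of (5) is then at most $\delta^2$, which gives (6). ■

The bounds (1) follow at once, since $\delta\le\delta/(1-\delta)$ and $1\le(1+\delta)/(1-\delta)$. This completes the proof of [1, Theorem 5]. Nothing in the rest of the paper is needed for it.

We next show that (5) is all that the hypothesis implies about $\rho$ and $\lambda$.

**Theorem 2:** *Every pair $\rho,\lambda\ge0$ satisfying (5) occurs in an instance of Theorem 1 with $M=N=2$.*

*Proof:* By (5), $\rho(2-\rho-\lambda)\ge1-\delta^2>0$, so $2-\rho-\lambda>0$. Let $\mathcal S_S=\{(1,0)^T\}$, let $\mathcal S_I$ be the second coordinate axis, and set

$$\Phi=\begin{bmatrix}\sqrt\rho&0\\ \sqrt\lambda&\sqrt{2-\rho-\lambda}\end{bmatrix},\qquad\text{so that}\qquad\Phi\Phi^T-I=\begin{bmatrix}\rho-1&\sqrt{\rho\lambda}\\ \sqrt{\rho\lambda}&1-\rho\end{bmatrix}.$$

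The last matrix has eigenvalues $\pm\sqrt{(\rho-1)^2+\rho\lambda}$, which lie in $[-\delta,\delta]$. Both squared singular values of $\Phi$ therefore lie in $[1-\delta,1+\delta]$, and (2) holds on $\mathbb R^2$. Since $\Phi\mathcal S_I$ is the second axis, the first column of $\Phi$ has retained energy $\rho$ and leaked energy $\lambda$. ■

### C. Comparison and Discussion

We keep the notation from the proof of Theorem 1.

*1) The shortest earlier route:* The proof in [1] can already be shortened with known ideas. Choose $z\in\mathcal S_I$ with $\Phi z=v$, and argue as follows.

- (a) Projections do not increase norms, so (2) at $s$ gives $\rho\le\|\Phi s\|^2\le1+\delta$.
- (b) Since $u=\Phi(s-z)$, (2) at $s-z$ gives $\rho\ge(1-\delta)(1+\|z\|^2)\ge1-\delta$.
- (c) The near-orthogonality lemma gives $\lambda=\langle\Phi s,\Phi z\rangle\le\delta\|z\|$. This lemma is proved by polarization at $s\pm z/\|z\|$ as in [2], or from the SVD as in [4].
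- (d) Finally, (2) at $z$ gives $(1-\delta)\|z\|^2\le\lambda$. Eliminating $\|z\|$ between this and (c) bounds $\lambda$.

Identity (7) replaces all four steps and the final elimination. Its only input, (3), is the same singular value bound that underlies step (c) in [4]. It also yields more, since (a)–(d) arrive at (6) but not at the exact region (5).

*2) The route through matrix inequalities:* Let $G=A^TA$. The inequality of [11], [12] states that

$$\langle Gs,s\rangle+(1-\delta^2)\langle G^{-1}s,s\rangle\le2$$

for a unit vector $s$ and a symmetric $G$ with spectrum in $[1-\delta,1+\delta]$. Here $\langle Gs,s\rangle=\rho+\lambda$, and block inversion gives $\langle G^{-1}s,s\rangle=1/\rho$. Substituting these recovers (5). That derivation needs both the matrix inequality and the Schur complement formula, whereas (7) needs neither.

*3) Avoiding the SVD:* A reader who wants no spectral theory at all can keep (a) and (b), and replace (c) and (d) by one subtraction. Put $a=\sqrt{1-\delta}$, $b=\sqrt{1+\delta}$, and $d=b-a$. Then $\Phi(ds+az)=du+bv$ and $\Phi(ds-bz)=du-av$, so (2) gives

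$$\begin{aligned}d^2\rho+b^2\lambda&\le b^2d^2+a^2b^2\|z\|^2,\\ d^2\rho+a^2\lambda&\ge a^2d^2+a^2b^2\|z\|^2.\end{aligned}$$

Subtracting and dividing by $b^2-a^2$, we find

$$\lambda\le d^2=\frac{4\delta^2}{(a+b)^2}\le\frac{\delta^2}{1-\delta}.$$

This is a weighted form of the polarization in [2], with weights chosen so that $\rho$ and $\|z\|$ cancel. The constant $d^2$ is optimal by Theorem 2, because $(\rho,\lambda)=(ab,d^2)$ gives equality in (5).

## IV. Conclusion

We have shown that the filtering theorem of [1] follows by taking norms in the single identity (7). The proof applies the embedding hypothesis once and obtains the two-sided bound on the retained energy together with the bound on the leaked energy. By Theorem 2, the resulting inequality cannot be improved without further assumptions on the measurements or the signals.

## References

[1] M. A. Davenport, P. T. Boufounos, M. B. Wakin, and R. G. Baraniuk, "Signal processing with compressive measurements," *IEEE J. Sel. Topics Signal Process.*, vol. 4, no. 2, pp. 445–460, 2010.

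[2] E. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, vol. 51, no. 12, pp. 4203–4215, 2005.

[3] W. Dai and O. Milenkovic, "Subspace pursuit for compressive sensing signal reconstruction," *IEEE Trans. Inf. Theory*, vol. 55, no. 5, pp. 2230–2249, 2009.

[4] D. Needell and J. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.*, vol. 26, no. 3, pp. 301–321, 2009.

[5] L.-H. Chang and J.-Y. Wu, "Achievable angles between two compressed sparse vectors under norm/distance constraints imposed by the restricted isometry property: A plane geometry approach," arXiv:1202.1144, 2012.

[6] L.-H. Chang and J.-Y. Wu, "An improved RIP-based performance guarantee for sparse signal recovery via orthogonal matching pursuit," arXiv:1401.0578, 2014.

[7] T. T. Cai and L. Wang, "Orthogonal matching pursuit for sparse signal recovery with noise," *IEEE Trans. Inf. Theory*, vol. 57, no. 7, pp. 4680–4688, 2011.

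[8] K. Lee, Y. Bresler, and M. Junge, "Subspace methods for joint sparse recovery," arXiv:1004.3071, 2010.

[9] Y. Shen, B. Li, W. Pan, and J. Li, "Analysis of generalised orthogonal matching pursuit using restricted isometry constant," *Electron. Lett.*, vol. 50, no. 14, pp. 1020–1022, 2014.

[10] J. Wen, J. Wang, and Q. Zhang, "Nearly optimal bounds for orthogonal least squares," arXiv:1611.07628, 2016.

[11] B. C. Rennie, "An inequality which includes that of Kantorovich," *Amer. Math. Monthly*, vol. 70, p. 982, 1963.

[12] B. Mond, "A matrix inequality including that of Kantorovich," *J. Math. Anal. Appl.*, vol. 13, pp. 49–52, 1966.

[13] O. Shisha and B. Mond, "Bounds on differences of means," in *Inequalities*, O. Shisha, Ed. New York: Academic, 1967, pp. 293–308.
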